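# Optimal Beliefs over Mixed and Correlated Hypothesised Behaviours

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian learning in games lets an agent predict other agents by weighing a set of possible behaviours, or types. Albrecht, Crandall and Ramamoorthy proved that such predictions become correct in stochastic Bayesian games when each agent keeps one type. They showed that this can fail when types are redrawn at random, and they asked for finite-time error bounds. We construct one belief rule whose predictions become correct under every pure, mixed or correlated type distribution, with no condition on the types. If the distribution is supported on $d+1$ type profiles, then the $T$ largest Kullback–Leibler errors of the entire infinite interaction, selected in hindsight, have expected sum at most $\frac d2\log T+O(\log\log T)$, for all $T$ at once. The leading constant is optimal, and was previously known to be attainable for the *first* $T$ errors. We also show that, with $K$ types, the worst-case number of $\epsilon$-wrong predictions has exact order $K\epsilon^{-2}\log(1/\epsilon)$. Finally, we bound the errors made in planning, and we recover the type distribution under weaker conditions than those of Albrecht et al.

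## 1. Introduction

Game theory has long studied players who keep beliefs over the strategies of their opponents. Its basic guarantee is that a player who gives positive prior probability to the true strategies eventually predicts play correctly (Kalai and Lehrer, 1993). In artificial intelligence, the same idea is used to control one agent among unfamiliar others. The agent hypothesises a set of types, updates a belief over them, and plans against that belief.

Albrecht et al. (2016) examined when these beliefs are correct. Their Theorem 1, which is the result we improve, states that the usual product posterior eventually predicts correctly if the type distribution is *pure*, meaning that types never change. If types are redrawn in each round, this posterior can become undefined. Their Theorems 2 and 3 treat such *mixed* and *correlated* distributions with two other posteriors. Both require the types to become deterministic and to stop choosing common actions, and none of the three theorems gives a rate.

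One remedy is to put a continuous prior on the unknown type distribution. With $K$ types, this gives a total Kullback–Leibler (KL) error of $\frac{K-1}{2}\log T+O(1)$ in the first $T$ rounds (Cover and Ordentlich, 1996). However, such a bound permits a gross error in every round $t=2^m$. Types are arbitrary programmes which may differ only in rare situations, and those situations may decide the task. Can an agent control its *worst* $T$ rounds, wherever they occur, and what does this cost?

We show that, to leading order, it costs nothing. After related work in Section 2 and the belief rule in Section 3, the article contributes the following:

- **Section 4** bounds the worst $T$ errors for every type distribution. The result includes the guarantee for pure distributions as a special case. We also derive consequences for planning and for learning the type distribution.
- **Section 5** shows that the leading constant in this bound is optimal, as is the order of the number of $\epsilon$-errors.

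Section 6 concludes, and Appendix A contains the main proof.

## 2. Related Work

### 2.1. Merging in Game Theory

The result of Kalai and Lehrer (1993) rests on absolute continuity, as in Blackwell and Dubins (1962). When the truth is an atom of the prior, the total error and the number of large errors are bounded independently of time (Solomonoff, 1978; Fudenberg and Levine, 1992). A continuum of type distributions cannot all be atoms.

Without atoms, Lehrer and Smorodinsky (1996) give conditions for correct prediction on a set of rounds of density one. Noguchi (2015) characterises the families of processes for which one-step predictions can be made to converge almost surely. His result is qualitative, and we do not claim the mere existence of a convergent predictor as new.

### 2.2. Prediction in Information Theory and Artificial Intelligence

The optimal cumulative KL error for a regular $d$-parameter source is $\frac d2\log T+O(1)$ (Clarke and Barron, 1990; Xie and Barron, 1997). Cover and Ordentlich (1996) attain it for mixtures of arbitrary predictors. Their argument shows that the Bayesian mixture dominates the truth up to a polynomial factor, which by itself does not imply convergence of predictions (Ryabko and Hutter, 2006). Error counts that hold for all accuracies at once are known as uniform-PAC bounds (Dann et al., 2017). Wu et al. (2023) prove such bounds for suboptimal decisions in bandits and reinforcement learning.

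The closest work is that of Kosoy (2017) and Appel and Kosoy (2025). Building on Vovk et al. (2005) and Garrabrant et al. (2016), they set forecasts by a market in which each bettor represents a convex set of distributions. Appel and Kosoy bound the cumulative squared Hellinger distance to a true set by the logarithm of the number of sets. They handle continuous classes by enlarging the points of a cover into balls. Running their estimator on covers of all radii would give an error count of the order in our Theorem 1(iii), so we do not regard that order as a new upper bound. However, Hellinger distance does not control KL error. Even for nearby distributions, their bound translates into at least about four times the optimal constant.

We borrow from this work the use of a market equilibrium over hypotheses with a tolerance. Our weight update is that of the "specialists" of Freund et al. (1997). What is new, to our knowledge, is the bound on the worst $T$ KL errors with the optimal constant, attained by a belief over types, and the lower bound on the error count.

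## 3. Model and Algorithm

### 3.1. Stochastic Bayesian Game

We use the model of Albrecht et al. (2016). States and actions are finite, state transitions are known, and all players observe the history $H^t$ of states and joint actions. We control player $i$ by an arbitrary policy. Let $A$ be the set of joint actions of the other players.

Each player $j\ne i$ has a finite or countable set $\Theta_j^*$ of hypothesised types. A type $\theta_j$ chooses $a_j$ with probability $\pi_j(H^t,a_j,\theta_j)$, which may depend on the history in any way. For a profile $\theta\in\Theta^*=\prod_{j\ne i}\Theta_j^*$ and a distribution $v$ on $\Theta^*$, write

$$\pi^t_\theta(a)=\prod_{j\ne i}\pi_j(H^t,a_j,\theta_j),\qquad \pi_v^t=\sum_\theta v(\theta)\,\pi_\theta^t .$$

In each round, a profile is drawn afresh from an unknown *type distribution* $\Upsilon$ with finite support $\Theta^+$. We keep the standing assumption of their correctness theorems.

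**Assumption 1.** $\Theta^+\subseteq\Theta^*$.

Given $H^t$, the action $a^t\in A$ of the other players thus has distribution $r^t=\pi^t_\Upsilon$, independently of our action. We put $s=|\Theta^+|$ and $d=s-1$. The distribution $\Upsilon$ is *pure* if $d=0$. It need not be a product over players.

A *belief rule* assigns to each history a distribution $b^t$ on $\Theta^*$, and hence a prediction $p^t=\pi^t_{b^t}$. The *predicted law* of play draws $a^t$ from $p^t$ instead of $r^t$, with the same policy and state transitions.

Logarithms are natural unless a base is shown. We write $D$ for KL divergence and $\mathrm{TV}$ for total variation, and we set $h(r,p)=\|\sqrt r-\sqrt p\|_2$ and $\chi^2(r\|q)=\sum_a(r(a)-q(a))^2/q(a)$. We use the standard inequalities

$$\mathrm{TV}^2\le h^2\le D\le\chi^2,\qquad 2\,\mathrm{TV}^2\le D,\qquad \chi^2(\pi_u^t\|\pi_v^t)\le\chi^2(u\|v). \tag{1}$$

**Definition 1.** Let $D_t=D(r^t\|p^t)$ and $h_t=h(r^t,p^t)$. The *worst-$T$ error* and the *number of $\epsilon$-errors* are

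$$R_T=\mathbb E\sup_{I\subset\mathbb N,\ |I|\le T}\ \sum_{t\in I}D_t,\qquad N_\epsilon=\big|\{t:\mathrm{TV}(r^t,p^t)>\epsilon\}\big| .$$

If the game terminates, all later errors are zero. Note that the set $I$ is chosen after the whole play has been seen.

### 3.2. Dissent Posterior

Our rule keeps weights on *candidates*. A candidate $c$ has a centre $v_c$, which is a guess for $\Upsilon$, and a tolerance $\rho_c\ge0$. It takes part in a round only if it disagrees with our prediction by clearly more than its tolerance.

Fix a positive prior $P$ on $\Theta^*$. For finite nonempty $S\subseteq\Theta^*$, put

$$W(S)=2^{-|S|}\,|S|!\prod_{\theta\in S}P(\theta).$$

These numbers sum to at most 1. For $k\ge1$, put $N=3\cdot2^k\sqrt{|S|}$, and round each distribution $u$ with support exactly $S$ to

$$v(\theta)=\frac{z_\theta^2}{\sum_{\theta'\in S}z_{\theta'}^2},\qquad z_\theta=\big\lceil N\sqrt{u(\theta)}\,\big\rceil . \tag{2}$$

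Let $G(S,k)$ be the finite set of distributions obtained in this way.

**Definition 2.** There are two kinds of candidates:

- For each $S$, $k\ge1$ and $v\in G(S,k)$, a *level-$k$ candidate* has centre $v$, tolerance $\rho_k=2^{-k}$ and initial weight $W(S)/\big(2k(k+1)|G(S,k)|\big)$.
- For each $\theta\in\Theta^*$, an *exact candidate* has as its centre the point mass at $\theta$, with tolerance 0 and initial weight $P(\theta)/2$.

At history $H^t$, candidate $c$ predicts $q_c=\pi^t_{v_c}$. Its *activity* against a distribution $p$ on $A$ is

$$\phi_c(p)=\min\big\{1,\ \max\{0,\ h(q_c,p)/\rho_c-2\}\big\},$$

with $\phi_c\equiv1$ for exact candidates.

---

**Algorithm 1** Dissent posterior, at history $H^t$ with current weights $w_c$

1. Choose a belief $b^t$ whose prediction $p=\pi^t_{b^t}$ satisfies

$$\sum_c w_c\,\phi_c(p)\,(q_c-p)=0. \tag{3}$$

2. Observe $a=a^t$. If $p(a)=0$, keep all weights. Otherwise multiply each $w_c$ by

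$$g_c(a)=1-\phi_c(p)+\phi_c(p)\,\frac{q_c(a)}{p(a)} .$$

---

If every candidate were always fully active, this would be Bayes' rule. The algorithm uses neither $T$, nor $\epsilon$, nor the support of $\Upsilon$.

**Lemma 1.** At every history, (3) has a solution $b^t$, the weights sum to at most 1, and $p^t\ge w_c\,\phi_c(p^t)\,q_c$ for every candidate $c$.

*Proof.* We use induction on $t$. The initial weights sum to at most 1, and (3) shows that the update preserves their sum. Hence $p\mapsto p+\sum_cw_c\phi_c(p)(q_c-p)$ maps the simplex over $A$ into itself. It is continuous because the series converges uniformly, so Brouwer's theorem gives a solution $p$ of (3).

Let $\Lambda=\sum_cw_c\phi_c(p)\le1$. Then $p\ge\Lambda p=\sum_cw_c\phi_c(p)q_c$, which gives the stated inequality. It remains to write $p$ as the prediction of a belief. If $\Lambda>0$, take $b^t=\Lambda^{-1}\sum_cw_c\phi_c(p)v_c$.

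Suppose $\Lambda=0$. Choose a finite nonempty $S$ which contains, for each earlier round $\tau$ with $p^\tau(a^\tau)>0$, a profile $\theta$ with $\pi^\tau_\theta(a^\tau)>0$. All candidates built on $S$ have positive weight, so all are inactive. Thus $h(\pi_v^t,p)\le2^{1-k}$ for every $k$ and $v\in G(S,k)$. By compactness, $p=\pi_b^t$ for some distribution $b$ on $S$. □

## 4. Correctness of Posterior Beliefs

Throughout, $C$ denotes a universal constant and

$$\kappa=\log\frac{2}{W(\Theta^+)}\ \ge\ (s+1)\log2 .$$

If $P$ is uniform on $K$ profiles, then $\kappa\le\log2+s\log(2eK/s)$, which is $O(K)$.

### 4.1. Predictions

**Theorem 1.** Consider any stochastic Bayesian game satisfying Assumption 1, any type distribution and any policy for player $i$. The dissent posterior has the following properties.

(i) For every $T\ge1$,

$$R_T\le\frac d2\log T+\Big(\frac d2+2\Big)\log\log(eT)+2\kappa+14s .$$

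(ii) $D_t\to0$ almost surely.

(iii) For $0<\epsilon\le\frac12$, we have $\mathbb EN_\epsilon\le C\epsilon^{-2}\big(\kappa+d\log\frac1\epsilon\big)$. For $\beta\in(0,1)$, with probability at least $1-\beta$, all such $\epsilon$ satisfy

$$N_\epsilon\le C\epsilon^{-2}\Big(\kappa+d\log\frac1\epsilon+\log\frac1\beta\Big).$$

(iv) If $\Upsilon$ is the point mass at $\theta$, then $\mathbb E\sum_tD_t\le\log(2/P(\theta))$. Moreover, almost surely, the true and predicted laws of the entire future given $H^t$ approach each other in total variation, and

$$\sup_{t'\ge t}\Big|\prod_{\tau=t}^{t'}\frac{r^\tau(a^\tau)}{p^\tau(a^\tau)}-1\Big|\to0\qquad(t\to\infty).$$

*Proof.* The full proof is in Appendix A. In outline, consider a candidate whose centre is within its tolerance of $\Upsilon$. It is active only when it predicts at least as well as we do, so its log-weight never drifts downwards. When it is fully active, the drift equals our KL error up to the squared tolerance, with no constant factor lost. As weights cannot exceed 1, this bounds the sum of all errors that are large in Hellinger distance. A KL error can also be large when the Hellinger error is small. This requires a finer candidate to have lost almost all of its weight, and a second supermartingale shows that such rounds contribute less than 1 in expectation. □

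Part (iv) is the merging guarantee of Theorem 1 of Albrecht et al. (2016), in its standard almost-sure form. Parts (i)–(iii) drop the assumption that $\Upsilon$ is pure and supply finite-time bounds.

**Example 1.** Let the other player have two types, which always choose A and always choose B, each drawn with probability $\frac12$. Albrecht et al. observe that the product posterior eventually rules out both. With a uniform prior, the dissent posterior has $R_T\le\frac12\log T+\frac52\log\log(eT)+34$. The same bound holds for any two history-dependent types.

No rule can extend part (iv) to all mixed distributions. In Example 1, each $\Upsilon$ gives probability 1 to a different limiting frequency of A. There are countably many histories, and at each of them the predicted law gives positive probability to only countably many limits. Hence, for all but countably many $\Upsilon$, the laws of the entire future are at distance 1 at every history.

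### 4.2. Planning

The algorithm HBA of Albrecht et al. (2016) chooses actions that maximise expected discounted payoff under the predicted law. It therefore needs predictions for several rounds ahead.

**Corollary 1.** Under the dissent posterior, let $e_t$ be either of the following errors:

(a) the total variation between the true and predicted laws of the next $n$ rounds, given $H^t$;

(b) $(1-\gamma)|\hat V_t-V_t|$, where payoffs lie in $[0,1]$, $\gamma<1$, and $\hat V_t$ and $V_t$ are the predicted and true $\gamma$-discounted values of our policy at $H^t$. In this case, put $n=1/(1-\gamma)$.

Then, for $0<\epsilon\le\frac12$,

$$\mathbb E\,|\{t:e_t>\epsilon\}|\le C\,n\,\epsilon^{-2}\Big(\kappa+d\log\frac{\kappa n}{\epsilon}\Big).$$

In particular, $e_t\to0$ almost surely.

*Proof.* In both cases,

$$2e_t^2\le\sum_{l\ge0}\alpha_l\,\mathbb E[D_{t+l}\mid H^t],\qquad \alpha_l\ge0,\quad\sum_l\alpha_l=n .$$

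For (a), this is the chain rule and (1), with $\alpha_l=1$ for $l<n$. For (b), $e_t$ is at most the average of the $(l+1)$-round total variations with weights $(1-\gamma)\gamma^l$. Jensen's inequality and case (a) then give the claim with $\alpha_l=\gamma^l$.

Put $\delta=\epsilon^2/n$. If $e_t>\epsilon$, then $\sum_l\alpha_l\,\mathbb E[(D_{t+l}-\delta)_+\mid H^t]>\epsilon^2$. Summing over $t$, the expected count is at most $n\epsilon^{-2}\,\mathbb E\sum_t(D_t-\delta)_+$. Now apply Theorem 1(iv) if $d=0$, and inequality (A.5) of the appendix otherwise. □

Thus HBA misjudges the value of its own policy by more than $\epsilon/(1-\gamma)$ only finitely often. This is a statement about accuracy along the actual play, and it does not assert sufficient exploration.

### 4.3. Type Distribution

Correct predictions need not identify $\Upsilon$, since different mixtures may behave alike. For finite $\Theta^*$, we derive a separate estimate from the predictions of the dissent posterior:

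$$\hat\Upsilon^t\in\arg\min_v\sum_{\tau<t}\mathrm{TV}(\pi_v^\tau,p^\tau)^3 .$$

Let $\Lambda_j^\tau$ be the set of types in $\Theta_j^*$ that give positive probability to the observed action $a_j^\tau$. The *average overlap* of Albrecht et al. (2016) is

$$\mathrm{AO}_j(H^t)=\frac1t\sum_{\tau<t}\mathbf 1\{|\Lambda_j^\tau|\ge2\}\,\frac1{|\Theta_j^*|}\sum_{\theta_j\in\Theta_j^*}\pi_j(H^\tau,a_j^\tau,\theta_j).$$

**Theorem 2.** Let $\Theta^*$ be finite. Then $\hat\Upsilon^t\to\Upsilon$ almost surely on the event

$$\sum_\tau\mathrm{TV}(\pi_v^\tau,r^\tau)^3=\infty\quad\text{for every }v\ne\Upsilon. \tag{4}$$

Up to a null set, this event contains every infinite play in which $\mathrm{AO}_j(H^t)\to0$ for all $j\ne i$.

*Proof.* Let $F=\sum_\tau\mathrm{TV}(r^\tau,p^\tau)^3$. Each round with $h_\tau>0$ satisfies $4\rho_k\le h_\tau<8\rho_k$ for some $k\ge1$. With $Y_k$ and $\ell_k$ as in the appendix, (1) and (A.3) give

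$$\mathbb EF\le\sum_k8\rho_k\,\mathbb EY_k\le\frac{128}3\sum_k2^{-k}\ell_k<\infty .$$

By minimality of $\hat\Upsilon^t$ and Minkowski's inequality, $\sum_{\tau<t}\mathrm{TV}(\pi^\tau_{\hat\Upsilon^t},r^\tau)^3\le8F$. Every limit point $v$ of $\hat\Upsilon^t$ therefore has all partial sums in (4) bounded by $8F$. On the event (4), this forces $v=\Upsilon$.

For the second claim, fix $\theta\in\Theta^+$ and let $\hat a^\tau$ be a most likely action under $\pi^\tau_\theta$. Given $H^\tau$, the event $a^\tau=\hat a^\tau$ has probability at least $\Upsilon(\theta)/|A|$. By the martingale strong law, these rounds almost surely have positive lower density.

Any such round with $|\Lambda_j^\tau|\ge2$ contributes at least $1/(|A||\Theta_j^*|)$ to the sum defining $\mathrm{AO}_j$. If all overlaps vanish, there are thus infinitely many rounds in which $\theta$ is the only profile giving $\hat a^\tau$ positive probability. In these rounds, $\mathrm{TV}(\pi_v^\tau,r^\tau)\ge|v(\theta)-\Upsilon(\theta)|/|A|$. Since every $v\ne\Upsilon$ differs from $\Upsilon$ at some $\theta\in\Theta^+$, (4) follows. □

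Theorems 2 and 3 of Albrecht et al. require vanishing overlap and also vanishing stochasticity. Here the second condition is absent, and the first is merely one way to obtain (4).

**Example 2.** Let one type always choose A, and let another choose A or B uniformly. If only the first is ever drawn, the sum posterior of Albrecht et al. converges to $(\frac23,\frac13)$. For any $\Upsilon$ and $v\ne\Upsilon$, the terms in (4) are equal and positive, so $\hat\Upsilon^t\to\Upsilon$.

## 5. Optimality of the Bounds

The following lower bounds apply to all predictors, including those that know $T$ or $\epsilon$ and those that do not predict by a belief over types.

**Theorem 3.** Let $K\ge2$.

(i) There is a game with $K$ types in which every predictor has $\sup_\Upsilon R_T\ge\frac{K-1}2\log T-O_K(1)$.

(ii) For every $0<\epsilon\le\frac1{100}$, there is a game with $K$ types in which every predictor has $\sup_\Upsilon\mathbb EN_\epsilon\ge c\,K\epsilon^{-2}\log(1/\epsilon)$, where $c>0$ is universal.

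*Proof.* Both games have one state, one other player, and one action for player $i$.

(i) Let each type always choose its own distinct action. The actions are then independent draws from $\Upsilon$. By the chain rule, $R_T\ge D(\Upsilon^{\otimes T}\|Q)$, where $Q$ is the predicted law of the first $T$ actions. Xie and Barron (1997) prove that $\inf_Q\sup_\Upsilon D(\Upsilon^{\otimes T}\|Q)=\frac{K-1}2\log T+O_K(1)$.

(ii) We apply the method of Assouad (1983) to types that become distinguishable one digit at a time. Put

$$g=\lfloor K/2\rfloor,\qquad\eta=25\epsilon,\qquad m=\lfloor\log_4(1/\eta)\rfloor,\qquad n=\lfloor g/(16\eta^2)\rfloor .$$

Types and actions are pairs $(f,\sigma)$ with $f\le g$ and $\sigma=\pm1$. If $K$ is odd, one further type is never drawn. Play begins with $m$ phases of $n$ rounds each. In phase $l$, put $x_l=\eta4^l\le1$. Type $(f,\sigma)$ chooses $(f,\sigma)$ with probability $(1+x_l)/2$, and $(f,-\sigma)$ otherwise. Later behaviour is arbitrary.

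Draw $\omega\in\{\pm1\}^{g\times m}$ uniformly, and set

$$z_f=\sum_{l=1}^m\omega_{f,l}4^{-l},\qquad\Upsilon_\omega(f,\sigma)=\frac{1+\sigma z_f}{2g}.$$

The action distribution in phase $l$ is $r_\omega(f,\sigma)=(1+\sigma x_lz_f)/(2g)\ge1/(3g)$.

Flipping $\omega_{f,l}$ changes the action distribution in phase $l'\le l$ by at most $6\eta^216^{l'-l}/g$ in $\chi^2$-divergence. The KL divergence between the two laws of play up to the end of phase $l$ is therefore at most $6.4\,n\eta^2/g\le0.4$. By (1), their total variation is below $\frac12$. Hence any guess of $\omega_{f,l}$ made during phase $l$ is wrong with probability at least $\frac14$.

Fix a round in phase $l$ with prediction $p$, and let $\hat\omega$ minimise $\mathrm{TV}(r_{\hat\omega},p)$. The expected fraction of indices $f$ with $\hat\omega_{f,l}\ne\omega_{f,l}$ is at least $\frac14$. Consequently, this fraction is at least $\frac18$ with probability at least $\frac17$. For each such $f$, the first differing digit gives $|\hat z_f-z_f|\ge\frac43\,4^{-l}$. On this event,

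$$\mathrm{TV}(p,r_\omega)\ge\tfrac12\mathrm{TV}(r_{\hat\omega},r_\omega)=\frac{x_l}{4g}\sum_f|\hat z_f-z_f|\ge\frac\eta{24}>\epsilon .$$

Thus $\mathbb EN_\epsilon\ge mn/7$ for some $\omega$. Since $\eta\le\frac14$, we have $m\ge\frac12\log_4(1/\eta)$ and $n\ge g/(32\eta^2)$, which proves the claim. □

Together with Theorem 1 for a uniform prior, this shows that the minimax worst-$T$ error for $K$ types is $\frac{K-1}2\log T+O_K(\log\log T)$. It also shows that the minimax expected number of $\epsilon$-errors is $\Theta(K\epsilon^{-2}\log(1/\epsilon))$. For pure distributions, Theorem 1(iii) has no factor $\log(1/\epsilon)$, so this factor is an unavoidable cost of mixing.

## 6. Conclusion

One belief rule suffices for pure, mixed and correlated type distributions. Its predictions converge without any restriction on the types. To leading order, its worst $T$ rounds cost no more than any predictor must pay, in the worst case, for its first $T$ rounds.

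Two questions remain open. First, we do not know whether a term of order $\log\log T$ is necessary in Theorem 1(i). Second, Algorithm 1 solves a fixed-point equation over infinitely many candidates, and we make no claim of computational efficiency. A polynomial-time rule with the same guarantee would be of practical interest.

## Appendix A. Proof of Theorem 1

We first show that each level contains an accurate candidate of sufficient weight.

**Lemma 2.** Let $|S|=s=d+1$. Then $|G(S,k)|\le2^{d(k+5)}$, and the rounding (2) satisfies $\chi^2(u\|v)\le4^{-k}$.

*Proof.* Put $y_\theta=N\sqrt{u(\theta)}$ and $Z=\sum_\theta z_\theta^2\le(N+\sqrt s)^2$. The quantity $\chi^2(u\|v)$ is the variance of $u/v$ under $v$, so it is at most the mean square deviation of $u/v$ from $Z/N^2$. Since $0\le z_\theta^2-y_\theta^2\le2z_\theta$,

$$\chi^2(u\|v)\le\frac Z{N^4}\sum_\theta\frac{(z_\theta^2-y_\theta^2)^2}{z_\theta^2}\le\frac{4sZ}{N^4}\le\frac49\Big(\frac76\Big)^24^{-k}\le4^{-k}.$$

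The count is trivial for $d=0$. For $d\ge1$, map $z$ to $z'=z-(\min_\theta z_\theta)\mathbf 1$. This map is injective on the vectors arising in (2). Indeed, if $\tilde z=z+m\mathbf 1$ with $m\ge1$, then $\tilde y_\theta>\tilde z_\theta-1\ge y_\theta$ for all $\theta$, contradicting $\|\tilde y\|_2=\|y\|_2=N$.

The vector $z'$ has a zero entry and satisfies $0\le z'\le y$, so its other $d$ entries sum to at most $N\sqrt d$. Using $s\le2^d$ and $s\le2d$,

$$|G(S,k)|\le s\binom{\lfloor N\sqrt d\rfloor+d}{d}\le\big(2e(1+3\sqrt2\cdot2^k)\big)^d\le2^{d(k+5)}.\qquad\square$$

Let $c_k$ be the level-$k$ candidate obtained by rounding $\Upsilon$ on $S=\Theta^+$. By (1) and Lemma 2, $\chi^2(r^t\|q_{c_k})\le\rho_k^2$ at every history. The initial weight of $c_k$ is at least $e^{-\ell_k}$, where

$$\ell_k=\kappa+d(k+5)\log2+\log\big(k(k+1)\big).$$

If $d\ge1$, then $\ell_1\ge10\log2$ and $\ell_{k+1}-\ell_k\le d\log2+\log3\le\ell_1$. Hence

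$$6\le\ell_k\le\ell_{k+1}\le2\ell_k. \tag{A.1}$$

The next lemma describes one update. Its part (c) is a square-root likelihood bound of the kind used in robust testing (Birgé, 1983).

**Lemma 3.** Consider a candidate with prediction $q$, tolerance $\rho\ge0$, activity $\phi=\phi_c(p)$ and multiplier $g$, where $g\equiv1$ if $\phi=0$. Suppose that $\chi^2(r\|q)\le\rho^2$, and that $p$ is positive on the support of $r$ if $\phi>0$. Write $h=h(r,p)$. Then:

(a) $\phi=1$ if $h\ge4\rho$;

(b) $\mathbb E_r\log g\ge\big(D(r\|p)-\rho^2\big)\mathbf 1\{h\ge4\rho\}\ge0$;

(c) $\mathbb E_r\,g^{-1/2}\le1-\frac3{32}h^2\,\mathbf 1\{h\ge4\rho\}$.

*Proof.* Put $x=h(q,p)$. By (1), $h(r,q)\le\rho$, so $|x-h|\le\rho$. If $h\ge4\rho$, then $x\ge3\rho$, which gives (a). If $\phi=0$, then $h<4\rho$ by (a), and (b) and (c) are trivial. Assume now that $\phi>0$. Then $x\ge2\rho$, so $D(r\|p)\ge h^2\ge\rho^2$.

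By concavity, $\log g\ge\phi\log(q/p)$. Therefore

$$\mathbb E_r\log g\ge\phi\big(D(r\|p)-D(r\|q)\big)\ge\phi\big(D(r\|p)-\rho^2\big)\ge0,$$

and (b) follows from (a).

By convexity, $g^{-1/2}\le1-\phi+\phi\sqrt{p/q}$. Summing over the support of $q$, which contains that of $r$, and applying Cauchy–Schwarz,

$$\mathbb E_r\sqrt{p/q}-1=\sum q\big(\sqrt{p/q}-1\big)+\sum(r-q)\big(\sqrt{p/q}-1\big)\le-\frac{x^2}2+\rho x .$$

This is nonpositive because $x\ge2\rho$. If $h\ge4\rho$, then $x\ge3\rho$ and $x\ge\frac34h$, so it is at most $-x^2/6\le-\frac3{32}h^2$. This proves (c). □

By induction, $c_k$ almost surely keeps a positive weight, and Lemma 3 applies to it in every round. Indeed, whenever it is active, Lemma 1 shows that $p^t$ is positive on the support of $q_{c_k}$, and hence on that of $r^t$. Let $L_t^k\ge0$ be minus the logarithm of its weight at time $t$, and put

$$X_t^k=(D_t-\rho_k^2)\,\mathbf 1\{h_t\ge4\rho_k\},\qquad Y_k=\sum_th_t^2\,\mathbf 1\{h_t\ge4\rho_k\}.$$

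Lemma 3(b) gives $\mathbb E[L^k_{t+1}\mid H^t]\le L_t^k-X_t^k$. Since $L^k\ge0$, every stopping time $\sigma$ satisfies

$$\mathbb E\sum_{t\ge\sigma}X_t^k\le\mathbb E\big[L^k_\sigma;\ \sigma<\infty\big]. \tag{A.2}$$

By Lemma 3(c), the process $\exp\big(\frac12L_t^k+\frac3{32}\sum_{\tau<t}h_\tau^2\mathbf 1\{h_\tau\ge4\rho_k\}\big)$ is a nonnegative supermartingale. Optional stopping, Fatou's lemma and Jensen's inequality give

$$\mathbb E\big[e^{L_\sigma^k/2};\ \sigma<\infty\big]\le e^{\ell_k/2},\qquad\mathbb Ee^{3Y_k/32}\le e^{\ell_k/2},\qquad\mathbb EY_k\le\tfrac{16}3\ell_k. \tag{A.3}$$

Inequality (A.2) covers the rounds with large Hellinger error. For the other rounds we use a variant of a standard comparison between divergences (cf. Birgé and Massart, 1998).

**Lemma 4.** If $\chi^2(r\|q)\le\rho^2$ and $p\ge e^{-L}q$ with $L\ge0$, then $D(r\|p)\le(L+4)\,h(r,p)^2+\rho^2$.

*Proof.* We first show that, for $x=y^2$ with $y\ge0$,

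$$x\log x-x+1\le(y-1)^2\big(3+\max\{0,\log x\}\big).$$

For $y\le1$, the bound $\log y\le y-1$ makes the left side at most $(y-1)^2(2y+1)$. For $y\ge1$, write $x\log x=(y-1)^2\log x+2(2y-1)\log y$ and apply the same bound to the last term.

Taking $x=r(a)/p(a)$, multiplying by $p(a)$ and summing, we obtain

$$D(r\|p)\le(3+L)\,h(r,p)^2+\sum_{a:\,r(a)>p(a)}\big(\sqrt{r(a)}-\sqrt{p(a)}\big)^2\log\frac{r(a)}{q(a)} .$$

The terms with $r(a)\le e\,q(a)$ sum to at most $h(r,p)^2$. Each other term is at most $r(a)\log\frac{r(a)}{q(a)}\le(r(a)-q(a))^2/q(a)$, because $x\log x\le(x-1)^2$ for $x\ge e$. These terms sum to at most $\rho^2$. □

**Lemma 5.** Let $d\ge1$ and $\delta_k=128\,\ell_k4^{-k}$. For every $k\ge1$,

$$\mathbb E\sum_{t=0}^\infty(D_t-\delta_k)_+\le\ell_k+1. \tag{A.4}$$

Consequently, for $0<\delta\le\frac12$,

$$\mathbb E\sum_{t=0}^\infty(D_t-\delta)_+\le C\big(\kappa+d\log(\kappa/\delta)\big). \tag{A.5}$$

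*Proof.* Since $\delta_k\ge\rho_k^2$, the rounds with $h_t\ge4\rho_k$ contribute at most $\sum_tX_t^k$. By (A.2) with $\sigma=0$, this has expectation at most $\ell_k$. Rounds with $h_t=0$ contribute nothing.

Every remaining round satisfies $4\rho_l\le h_t<8\rho_l$ for a unique $l=k+m$ with $m\ge1$. In such a round, $c_l$ is fully active, so Lemma 1 gives $p^t\ge e^{-L_t^l}q_{c_l}$. By Lemma 4,

$$D_t\le64\cdot4^{-l}\,(L_t^l+5).$$

If the round contributes to (A.4), then $D_t>\delta_k$, and (A.1) gives

$$L_t^l>2\cdot4^m\ell_k-5\ge2^{m+1}\ell_l-5\ge2\ell_l+7m=:x_l .$$

Let $\sigma$ be the first time at which $L^l_t>x_l$. The rounds assigned to $l$ contribute at most $\sum_{t\ge\sigma}X_t^l$. For $y\ge x_l$, we have $y\le2e^{y/4}\le2e^{-x_l/4}e^{y/2}$. Hence (A.2) and (A.3) yield

$$\mathbb E\sum_{t\ge\sigma}X_t^l\le\mathbb E\big[L_\sigma^l;\ \sigma<\infty\big]\le2e^{-x_l/4}e^{\ell_l/2}=2e^{-7m/4}.$$

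The sum of these bounds over $m\ge1$ is less than 1, which proves (A.4).

Finally, (A.1) gives $\ell_k\le2^{k-1}\ell_1$, and $\ell_1\le7\kappa$. Thus $\delta_k\le448\,\kappa\,2^{-k}$. Choosing $k=\lceil\log_2(448\kappa/\delta)\rceil$ in (A.4) proves (A.5). □

*Proof of Theorem 1.* Suppose first that $d\ge1$.

(i) Put $\lambda=\log(eT)\ge1$, and let $k$ be the least integer with $4^k\ge128\,T\lambda$. Any $T$ errors sum to at most $T\delta_k+\sum_t(D_t-\delta_k)_+$. By (A.4),

$$R_T\le(1+1/\lambda)\,\ell_k+1 .$$

Minimality of $k$ gives $k\log2\le\frac12\log(T\lambda)+\frac92\log2$. Since $\log(T\lambda)\le2(\lambda-1)$, we obtain $k\le\frac92\lambda$ and $k(k+1)\le25\lambda^2$. With $M=\frac d2\log T+(\frac d2+2)\log\lambda$, it follows that

$$\ell_k\le M+\kappa+6.6\,d+3.3,\qquad \frac M\lambda\le\frac d2+\frac1e\Big(\frac d2+2\Big)\le0.7\,d+0.8 .$$

Therefore $R_T\le M+2\kappa+13.9\,d+8.4\le M+2\kappa+14s$.

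(ii) By (A.4), almost surely $\limsup_tD_t\le\delta_k$ for every $k$, and $\delta_k\to0$.

(iii) For $k=\lceil\log_2(4/\epsilon)\rceil$, (1) gives $N_\epsilon\le Y_k/\epsilon^2$. Moreover, $\ell_k\le C(\kappa+d\log\frac1\epsilon)$, so the expectation bound follows from (A.3). By Markov's inequality and a union bound, with probability at least $1-\beta$, every $k$ satisfies

$$\tfrac3{32}Y_k\le\tfrac12\ell_k+\log\frac{k(k+1)}\beta\le\tfrac32\ell_k+\log\frac1\beta .$$

This gives the simultaneous bound.

Now suppose that $\Upsilon$ is the point mass at $\theta$. Apply Lemma 3 to the exact candidate for $\theta$, with $\rho=0$. The arguments for (A.2) and (A.3) give

$$\mathbb E\sum_tD_t\le\log\frac2{P(\theta)}\le\kappa,\qquad\mathbb E\exp\Big(\tfrac3{32}\sum_th_t^2\Big)\le e^{\kappa/2}.$$

These imply (i)–(iii) and the first claim of (iv).

The weight of this candidate at time $t$ is $\frac12P(\theta)M_t$, where $M_t=\prod_{\tau<t}r^\tau(a^\tau)/p^\tau(a^\tau)$ is the likelihood ratio of the true law to the predicted law on $H^t$. Weights are at most 1, so $M_t\le2/P(\theta)$ for all $t$. The true law is therefore absolutely continuous with respect to the predicted law. Under this condition, the theorem of Blackwell and Dubins (1962) states that the two conditional laws of the future converge to each other in total variation, almost surely under the true law. Finally, $M_t$ converges to the density of the true law, which is finite and almost surely positive under that law. Hence $\sup_{t'\ge t}|M_{t'+1}/M_t-1|\to0$, which completes (iv). □
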